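# Network Localization and Multi-Dimensional Scaling: Descent Directions and Local Optimality from a Midpoint Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we consider the non-convex and non-smooth least squares function of Sensor Network Localization and Multi-Dimensional Scaling, with positive distance measurements. Gur and Sabach proved that, at a non-differentiable point, any direction that separates the coinciding neighbors is a descent direction up to sign. We deduce this theorem from a single midpoint inequality, which needs only the parallelogram law and the triangle inequality. No formula for a derivative is used, and the terms of the function are not divided into smooth and non-smooth ones. The same inequality gives an escape step of explicit length. In dimension at least two, it also proves their necessary condition for local optimality without a Hessian matrix. An example shows that this condition fails in dimension one.

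**Keywords:** sensor network localization; multi-dimensional scaling; descent direction; optimality condition; semiconcavity

## 1 Introduction

Let $\mathcal{E}$ be the edge set of a simple graph on $\{1,2,\ldots,K\}$, and let each edge $(i,j)$ carry a measurement $d_{ij}=d_{ji}>0$. We study the problem

$$\min_{\mathbf{x}_1,\ldots,\mathbf{x}_K\in\mathbb{R}^n}\quad \mathcal{F}(\mathbf{x})\equiv\sum_{(i,j)\in\mathcal{E}}\mathcal{F}_{ij}(\mathbf{x}),\qquad \mathcal{F}_{ij}(\mathbf{x})\equiv\left(\|\mathbf{x}_i-\mathbf{x}_j\|-d_{ij}\right)^2, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and each edge is counted once. We write $\mathcal{E}_i$ for the set of neighbors of $i$. For any $\mathbf{x}\in\mathbb{R}^{nK}$, we abbreviate $\mathbf{x}_{ij}\equiv\mathbf{x}_i-\mathbf{x}_j$.

Gur and Sabach [7] established two results on Problem (1). Their main theorem identifies explicit descent directions at every non-differentiable point [7, Theorem 1]. Their second theorem bounds the edge lengths of a local minimum point from below [7, Theorem 4]. The two are proved there by different methods. We obtain both by comparing $\mathcal{F}(\mathbf{x})$ with the average of $\mathcal{F}(\mathbf{x}+\mathbf{h})$ and $\mathcal{F}(\mathbf{x}-\mathbf{h})$. The contributions are as follows.

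1. In Section 3, we prove the midpoint inequality and deduce [7, Theorem 1] in full, for every graph and every dimension $n\geq1$.

2. In Section 4, we show that the backtracking used in [7] to leave non-differentiable points can be replaced by a step of explicit length, with a guaranteed decrease.

3. In Section 5, we deduce [7, Theorem 4] for $n\geq2$, and we give a counterexample for $n=1$.

Numbered statements of [7] refer to its version of March 24, 2024. None of them is used in our proofs.

## 2 Motivating Applications and Earlier Proofs

In Sensor Network Localization, $\mathbf{x}_i$ is the unknown position of sensor $i$, and $d_{ij}$ is a measured range. In Multi-Dimensional Scaling, $\mathbf{x}_i$ represents a data point, $d_{ij}$ is a dissimilarity, and $\mathcal{F}$ is called the *raw stress*. In the latter setting, de Leeuw [4] used the decomposition

$$\mathcal{F}(\mathbf{x})=\sum_{(i,j)\in\mathcal{E}}d_{ij}^2+\mathcal{Q}(\mathbf{x})-2\sum_{(i,j)\in\mathcal{E}}d_{ij}\|\mathbf{x}_{ij}\|,\qquad \mathcal{Q}(\mathbf{x})\equiv\sum_{(i,j)\in\mathcal{E}}\|\mathbf{x}_{ij}\|^2, \tag{2}$$

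which expresses $\mathcal{F}$ as a polynomial minus a convex function.

The closest earlier work is de Leeuw's proof [5] that neighbors cannot coincide at a local minimum point. Its argument also yields [7, Theorem 1], and it is the shortest earlier route to that theorem known to us. One divides the edges into those of positive length and those of zero length. One then computes the directional derivative of the terms in each class, and observes that the first class contributes a linear function of the direction. This contribution cancels when opposite directions are added. Beck and Hallak [1] treat the general case of a smooth function minus a convex one. The proof in [7] classifies the extremum points of each $\mathcal{F}_{ij}$, divides the edges into three classes, and follows the signs of the resulting sums. For the optimality condition, [7] computes the Hessian matrix and the spectra of its edge blocks, and applies the interlacing theorem and Weyl's theorem.

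The idea of pairing opposite directions belongs to these earlier works. Estimating second differences by the parallelogram law is also standard, in the theory of semiconcave functions [2]. Our simplification is to pair the two directions *before* passing to a limit. All edges then obey the same identity, so the division into classes and the derivative computations both disappear. De Leeuw's argument is already short, and these are the two steps that we remove from it. What remains is an inequality valid for steps of any length, and this is why it also replaces the line search and the spectral analysis of [7].

## 3 Descent Directions at Non-Differentiable Points

A vector $\mathbf{h}\in\mathbb{R}^{nK}$ is a *descent direction* of $\mathcal{F}$ at $\mathbf{x}$ if the limit

$$\mathcal{F}'(\mathbf{x};\mathbf{h})\equiv\lim_{t\to0^+}\frac{\mathcal{F}(\mathbf{x}+t\mathbf{h})-\mathcal{F}(\mathbf{x})}{t}$$

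exists and is negative. By (2), this limit always exists and is finite, since the difference quotients of a finite convex function are monotone in $t$ and bounded near $t=0$. Following [7], we let $\mathcal{E}_{\max}(\mathbf{x})$ be the set of edges $(i,j)$ such that $\mathbf{x}$ is a local maximum point of $\mathcal{F}_{ij}$.

We begin with the inequality on which the note rests.

**Lemma 1** (Midpoint inequality). *For any $\mathbf{x},\mathbf{h}\in\mathbb{R}^{nK}$ and any $(i,j)\in\mathcal{E}$,*

$$\frac{\mathcal{F}(\mathbf{x}+\mathbf{h})+\mathcal{F}(\mathbf{x}-\mathbf{h})}{2}-\mathcal{F}(\mathbf{x})\leq\mathcal{Q}(\mathbf{h})-d_{ij}\Big[\|\mathbf{x}_{ij}+\mathbf{h}_{ij}\|+\|\mathbf{x}_{ij}-\mathbf{h}_{ij}\|-2\|\mathbf{x}_{ij}\|\Big]. \tag{3}$$

*Proof.* By (2) and the parallelogram law, the left-hand side equals

$$\mathcal{Q}(\mathbf{h})-\sum_{(k,l)\in\mathcal{E}}d_{kl}\Big[\|\mathbf{x}_{kl}+\mathbf{h}_{kl}\|+\|\mathbf{x}_{kl}-\mathbf{h}_{kl}\|-2\|\mathbf{x}_{kl}\|\Big].$$

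Every bracket is non-negative by the triangle inequality. Discard all of them except that of $(i,j)$. $\square$

The main theorem follows by choosing an edge of length zero.

**Theorem 1** ([7, Theorem 1]). *Suppose that $\mathcal{F}$ is not differentiable at $\mathbf{x}$, and that $\mathbf{h}\in\mathbb{R}^{nK}$ satisfies $\mathbf{h}_i\neq\mathbf{h}_j$ for all $(i,j)\in\mathcal{E}_{\max}(\mathbf{x})$. Then at least one of $\mathbf{h}$ and $-\mathbf{h}$ is a descent direction of $\mathcal{F}$ at $\mathbf{x}$.*

*Proof.* Some edge has $\mathbf{x}_{ij}=\mathbf{0}_n$, since otherwise $\mathcal{F}$ is smooth near $\mathbf{x}$. This edge lies in $\mathcal{E}_{\max}(\mathbf{x})$, because $(s-d_{ij})^2\leq d_{ij}^2$ for $0\leq s\leq2d_{ij}$. Hence $\mathbf{h}_{ij}\neq\mathbf{0}_n$. For $t>0$, inequality (3) applied to $t\mathbf{h}$ reads

$$\frac{\mathcal{F}(\mathbf{x}+t\mathbf{h})+\mathcal{F}(\mathbf{x}-t\mathbf{h})}{2}-\mathcal{F}(\mathbf{x})\leq t^2\mathcal{Q}(\mathbf{h})-2td_{ij}\|\mathbf{h}_{ij}\|. \tag{4}$$

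Multiplying by $2/t$ and letting $t\to0^+$ gives

$$\mathcal{F}'(\mathbf{x};\mathbf{h})+\mathcal{F}'(\mathbf{x};-\mathbf{h})\leq-4d_{ij}\|\mathbf{h}_{ij}\|<0,$$

so one of the two terms on the left is negative. $\square$

*Remark* 1. The proof only requires $\mathbf{h}$ to separate *one* pair of coinciding neighbors. Moving a single member of that pair is enough. In particular, no neighbors coincide at a local minimum point, which is de Leeuw's result [5].

The proof of the main theorem is now complete. The next two sections apply Lemma 1 to the other questions studied in [7].

## 4 Escaping Non-Differentiable Points with a Fixed Step

Since (4) holds for all $t>0$, a step size can be read from it directly. This leads to the following procedure, each pass of which uses only the data of one sensor and its neighbors.

---

**Procedure 1** Fixed-Step Escape

1: **Input:** $\mathbf{x}\in\mathbb{R}^{nK}$ and a unit vector $\mathbf{w}\in\mathbb{R}^n$.

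2: **while** $\mathbf{x}_i=\mathbf{x}_j$ for some $i$ and some $j\in\mathcal{E}_i$ **do**

3: $\quad$ Replace $\mathbf{x}_i$ by whichever of $\mathbf{x}_i\pm\dfrac{d_{ij}}{|\mathcal{E}_i|}\mathbf{w}$ gives the smaller value of $\sum_{l\in\mathcal{E}_i}(\|\mathbf{x}_i-\mathbf{x}_l\|-d_{il})^2$.

4: **Output:** $\mathbf{x}$.

---

**Proposition 1.** *Let $\gamma>0$ be the minimum of $d_{ij}^2/|\mathcal{E}_i|$ over all $i$ and all $j\in\mathcal{E}_i$. Each pass of Procedure 1 lowers $\mathcal{F}$ by at least $\gamma$. Started at $\mathbf{x}^0$, the procedure therefore stops after at most $\mathcal{F}(\mathbf{x}^0)/\gamma$ passes, at a differentiable point.*

*Proof.* Take $\mathbf{h}_i=\mathbf{w}$ and $\mathbf{h}_k=\mathbf{0}_n$ for $k\neq i$, so that $\mathcal{Q}(\mathbf{h})=|\mathcal{E}_i|$ and $\|\mathbf{h}_{ij}\|=1$. At $t=d_{ij}/|\mathcal{E}_i|$, the right-hand side of (4) equals $-d_{ij}^2/|\mathcal{E}_i|$. Thus the smaller of the two values $\mathcal{F}(\mathbf{x}\pm t\mathbf{h})$ is at most $\mathcal{F}(\mathbf{x})-\gamma$. Step 3 selects this value, since the terms not involving $i$ are unchanged. The bound on the number of passes follows from $\mathcal{F}\geq0$. On termination no neighbors coincide, so $\mathcal{F}$ is smooth near the output. $\square$

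*Remark* 2. Suppose that Procedure 1 is alternated with an algorithm whose output never has a larger function value than its input. Then the same bound $\mathcal{F}(\mathbf{x}^0)/\gamma$ holds for the total number of passes. For such algorithms, the restart scheme of [7, Section 4.1], run with Procedure 1, needs only finitely many escapes.

## 5 A Necessary Condition for Local Optimality

We now apply Lemma 1 to an edge that is short but need not have length zero, and we move one endpoint perpendicularly to it. The destabilizing effect of such a move on a compressed edge is familiar from rigidity theory [3]. See [6] for its description through the Hessian of the stress.

**Theorem 2** ([7, Theorem 4], for $n\geq2$). *Let $n\geq2$, and let $\mathbf{x}$ be a local minimum point of $\mathcal{F}$. Then*

$$|\mathcal{E}_i|\cdot\|\mathbf{x}_i-\mathbf{x}_j\|\geq d_{ij}\qquad\text{for all } i \text{ and all } j\in\mathcal{E}_i.$$

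*Proof.* Write $m=|\mathcal{E}_i|$ and $r=\|\mathbf{x}_{ij}\|$, and suppose that $mr<d_{ij}$. Since $n\geq2$, there is a unit vector $\mathbf{w}$ orthogonal to $\mathbf{x}_{ij}$. For $t>0$, take $\mathbf{h}_i=t\mathbf{w}$ and $\mathbf{h}_k=\mathbf{0}_n$ for $k\neq i$. Then both norms $\|\mathbf{x}_{ij}\pm\mathbf{h}_{ij}\|$ equal $\rho\equiv\sqrt{r^2+t^2}$, and $\mathcal{Q}(\mathbf{h})=mt^2=m(\rho^2-r^2)$. Hence (3) becomes

$$\frac{\mathcal{F}(\mathbf{x}+\mathbf{h})+\mathcal{F}(\mathbf{x}-\mathbf{h})}{2}-\mathcal{F}(\mathbf{x})\leq(\rho-r)\big(m(\rho+r)-2d_{ij}\big). \tag{5}$$

The first factor on the right is positive, and the second tends to $2(mr-d_{ij})<0$ as $t\to0^+$. So for every small $t$, one of the points $\mathbf{x}\pm\mathbf{h}$ has a smaller value than $\mathbf{x}$. This contradicts local minimality. $\square$

*Remark* 3. Inequality (5) also contains the Hessian bound derived in [7]. Let $n\geq2$ and suppose that no neighbors coincide at $\mathbf{x}$. Multiplying (5) by $2/t^2$, using $\rho-r=t^2/(\rho+r)$, and letting $t\to0^+$ gives

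$$\lambda_{\min}\big(\nabla^2\mathcal{F}(\mathbf{x})\big)\leq2\left(m-d_{ij}/r\right).$$

Moreover, when $mr<d_{ij}$, choosing $t$ so that $\rho=d_{ij}/m$ shows that one of $\mathbf{x}\pm\mathbf{h}$ lowers $\mathcal{F}$ by at least $(d_{ij}-mr)^2/m$. No eigenvector is needed to find this step.

The March 2024 statement of [7, Theorem 4] does not restrict the dimension. However, its proof uses an eigenvalue of multiplicity $n-1$, and the restriction $n\geq2$ cannot be removed.

**Example 1.** Let $n=1$, and consider the triangle with $d_{12}=d_{23}=5$ and $d_{13}=1$. Near the point $(0,2,4)$, we have

$$\mathcal{F}(x_1,x_2,x_3)=(x_2-x_1-5)^2+(x_3-x_2-5)^2+(x_3-x_1-1)^2.$$

The three residuals at this point are $-3$, $-3$ and $3$, so the gradient is $2(3-3,\,-3+3,\,-3+3)=\mathbf{0}_3$. Since the displayed quadratic is convex, $(0,2,4)$ is a stationary local minimum point of $\mathcal{F}$. Nevertheless, $|\mathcal{E}_1|\cdot|x_1-x_2|=4<5=d_{12}$.

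## 6 Conclusion

For positive measurements, one midpoint inequality accounts for both theorems of [7]. Applied to an edge of length zero, it gives the descent-direction theorem in every dimension, together with an explicit escape step. Applied perpendicularly to a short edge, it gives the local optimality condition for $n\geq2$, which is exactly the range of dimensions in which that condition holds for all networks.

## References

[1] A. Beck and N. Hallak. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. *SIAM Journal on Optimization*, 30(1):56–79, 2020.

[2] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[3] R. Connelly and W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM Journal on Discrete Mathematics*, 9(3):453–491, 1996.

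[4] J. de Leeuw. Applications of convex analysis to multidimensional scaling. In *Recent Developments in Statistics*, pages 133–145. North-Holland, 1977.

[5] J. de Leeuw. Differentiability of Kruskal's stress at a local minimum. *Psychometrika*, 49:111–113, 1984.

[6] G. Gim and S. H. Lee. The stress landscape behind the reproducibility of network embeddings. arXiv:2612.14982, 2026.

[7] E. Gur and S. Sabach. Network localization and multi-dimensional scaling: escaping saddles and a local optimality condition. Preprint, March 24, 2024. Revised version in *Open Journal of Mathematical Optimization*, 6, article no. 6, 2025.
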